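# Private Online Prediction from Experts: One Algorithm for Every Degree of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private prediction from $d$ experts over $T$ rounds, privacy adds only $\widetilde O(1/\varepsilon)$ regret against an oblivious adversary, while an adaptive adversary can make the regret linear. We determine the optimal regret, up to logarithmic factors, along the whole scale between these two models. Suppose that the adversary can react to an action only $D$ rounds after it is played, and let $k=T/D$. For $d\ge k$, the optimal regret is $\sqrt T+\sqrt k/\varepsilon$ under approximate DP and $\sqrt T+k/\varepsilon$ under pure DP. We also find the optimal rate for every smaller $d$. For two experts it is $\sqrt T+\min\{k^{1/4}/\varepsilon,\sqrt{T/\varepsilon}\}$. All rates are capped at $T$. A single algorithm attains them for all delays at once, without knowing $D$. Its main ingredient is a reduction that restarts an oblivious learner $k$ times but pays for that learner's regret only once.

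## 1 Introduction

In differentially private online prediction from experts (DP-OPE), a learner selects experts $x_1,\dots,x_T\in[d]$ one at a time, and sees a loss function $\ell_t:[d]\to[0,1]$ after each selection. Its selections must reveal little about any single loss function. Its performance is measured by

$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(x_t)-\min_{x\in[d]}\sum_{t=1}^T\ell_t(x).$$

Without privacy, the optimal regret is of order $\sqrt{T\log d}$ whether or not the losses react to the learner [CBL06]. Asi, Feldman, Koren and Talwar [AFKT23] discovered that privacy breaks this equivalence. With $d\ge2T$ and $\varepsilon\le1/10$, an adaptive adversary forces linear regret on every $\varepsilon$-DP learner. Against an oblivious adversary, regret $\widetilde O(\sqrt T+1/\varepsilon)$ is now known to be possible [AFK+26].

Many environments lie between these extremes, because users, prices and competitors respond to a deployed system only after some time. We say that an adversary has *delay* $D$ if $\ell_t$ depends on the learner only through $x_1,\dots,x_{t-D}$. Delay $1$ is the adaptive model and delay $T$ is the oblivious model. The number of successive reactions available to the adversary is about $k=T/D$.

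Existing algorithms make poor use of a delay. Restarting an optimal oblivious learner every $D$ rounds gives regret $\widetilde O(\sqrt{kT}+k/\varepsilon)$. Freezing multiplicative weights for $D$ rounds at a time incurs a term $\sqrt{DT}$. Under pure DP with constant $\varepsilon$, $d=T$ and $D=\sqrt T$, both methods give about $T^{3/4}$, and both need to know $D$. We show that the answer in this example is $\widetilde\Theta(\sqrt T)$.

### 1.1 Our contributions

With the convention $\ln(1/0)=\infty$, define

$$\Delta(q)=\frac{\sqrt{q\min\{q,\ln(1/\delta)\}}}{\varepsilon},\qquad \Gamma(k)=\Delta(q)\Big(\frac kq\Big)^{1/4}\ \text{ with } q=\min\{d,k\},$$

$$\Psi(D)=\min\Big\{\Gamma(T/D),\ \sqrt{T\Delta(d)},\ T\Big\}.$$

We prove that the minimax regret at delay $D$ is $\widetilde\Theta(\sqrt T+\Psi(D))$, for all $d,T,D$, all $\varepsilon\le1$ and all $0\le\delta\le T^{-3}$. Table 1 spells this out.

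| | Approximate DP | Pure DP |
|---|---|---|
| $d\ge k$ | $\sqrt T+\dfrac{\sqrt k}{\varepsilon}$ | $\sqrt T+\dfrac{k}{\varepsilon}$ |
| $d\le k$ | $\sqrt T+\min\Big\{\dfrac{(dk)^{1/4}}{\varepsilon},\ d^{1/4}\sqrt{\dfrac T\varepsilon}\Big\}$ | $\sqrt T+\min\Big\{\dfrac{d^{3/4}k^{1/4}}{\varepsilon},\ \sqrt{\dfrac{dT}\varepsilon}\Big\}$ |

*Table 1: Minimax regret at delay $D=T/k$. Every entry is capped at $T$, and logarithmic factors in $d$, $T$ and $1/\delta$ are suppressed.*

**From oblivious to delayed adversaries (Sections 3.1 and 3.2).** We turn any pure-DP learner with oblivious regret $H$ into a learner with regret $\widetilde O(\sqrt T+H+\Gamma(k))$ against adversaries that react at $k$ prescribed times. Neither $\sqrt T$ nor $H$ is multiplied by a power of $k$.

**One algorithm for all delays (Section 3.3).** The learner does not need to know which adversary it faces. In particular, one private algorithm is near-optimal against both oblivious and fully adaptive adversaries.

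**Matching lower bounds (Section 4).** Every private learner has regret $\Omega(\sqrt T+\Psi(D))$ at delay $D$, even if it knows $D$. This bound loses no logarithmic factors. It shows that adaptivity matters even for two experts: at $\varepsilon=T^{-1/2}$ the optimal regret is $\widetilde\Theta(k^{1/4}\sqrt T)$.

### 1.2 Related work

Against oblivious adversaries, Agarwal and Singh [AS17] obtained regret $\widetilde O(\sqrt T+d/\varepsilon)$ from the binary tree mechanism [DNPR10, CSS11]. Lazy algorithms improved the dependence on $d$ [AFKT23, AKLT24]. Asi et al. [AFK+26] then reached $\widetilde O(\sqrt T+1/\varepsilon)$. Their theorem is the case $D=T$ of our upper bound, and we use it as a black box. We also borrow their idea of pairing a small sample from the multiplicative weights distribution with a safeguard against experts that the sample misses.

Against adaptive adversaries, multiplicative weights has regret $\widetilde O(\sqrt T/\varepsilon)$ under approximate DP [DR14, JT14]. Li and Ye [LY26], building on [AFKT23], proved a nearly matching lower bound for $d\ge2T$. So the case $D=1$, $d\ge2T$ of Table 1 was known. The terms of the form $\sqrt{T\Delta(d)}$ are the usual rate for learning from noisy sums; compare [KMS+21].

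The bound of [AS17] is listed in [AFKT23] among the results for adaptive adversaries. Its proof replaces the noise of all rounds by one initial draw, which is valid when the losses are fixed in advance. Our lower bound shows that no algorithm has that guarantee against adaptive adversaries. Bun, Gaboardi and Wagaman [BGW26] separate the oblivious and adaptive *definitions of privacy*. We keep the stronger definition throughout and vary only the adversary in the regret bound.

Several other ideas have earlier sources. Having almost no regret to one designated expert is from [EKMW08, SNL14]. The $\ell_\infty$ noise distribution is from [HT10, SU17]. Our lower bound combines fingerprinting [BUV18, DSS+15], the row-replication argument of [SU17], and the bound on the variation of a posterior martingale from repeated games [AM95]. Cummings, Pennock and Wortman Vaughan [CPV16] showed that a trader can profit from the noise of a private market maker, which is a related obstruction.

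## 2 Problem setting and preliminaries

Throughout, $d,T\ge2$, $0<\varepsilon\le1$ and $0\le\delta\le T^{-3}$. The notation $\widetilde O$ hides a polynomial in $\ln(dT)$.

We use the model of [AFKT23]. An adversary consists of data points $z_1,\dots,z_T$ and a map that sets $\ell_t=\ell(\cdot\,;z_t,x_{1:t-1})$. It has *delay* $D\in[T]$ if this map uses $x_{1:t-1}$ only through $t$ and $x_{1:t-D}$. A randomized adversary is a mixture of such adversaries.

**Definition 1.** A learner is $(\varepsilon,\delta)$-DP if, for every map $\ell$ (of any delay), all sequences $z,z'$ differing in one entry, and every event $O$,
$$\Pr_z[x_{1:T}\in O]\le e^\varepsilon\Pr_{z'}[x_{1:T}\in O]+\delta.$$

We rely on one recent result.

**Theorem 2** ([AFK+26, Theorems 3 and 5]). There is an efficient learner that is $\varepsilon$-DP on fixed loss sequences and has expected regret $\widetilde O(\sqrt T+1/\varepsilon)$ on every fixed loss sequence.

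We also use the standard analysis of multiplicative weights [CBL06, Section 2.2]. Let $\alpha$ be a distribution, let $c_1,\dots,c_n$ have entries in $[0,1]$, and let $\alpha_t(r)\propto\alpha(r)e^{-\theta\sum_{s<t}c_s(r)}$. Then

$$\sum_{t=1}^n\langle\alpha_t,c_t\rangle\le-\frac1\theta\ln\sum_r\alpha(r)e^{-\theta\sum_tc_t(r)}+\frac{\theta n}8.\tag{1}$$

**Privacy accounting.** Our algorithms are built from *components*. A component reads a stream $s$, uses its own randomness, and writes a *record* $\omega$ online. Let $f(\omega;s)$ be the density of the record.

Suppose that neighboring streams $s,s'$ are generated online, from the record so far and independent randomness, and that the component is run on $s$. We call the component *$(\varepsilon,\delta)$-bounded* if in every such experiment
$$\Pr[f(\omega;s)>e^\varepsilon f(\omega;s')]\le\delta.$$
An online algorithm that is $\varepsilon$-DP on fixed streams is $(\varepsilon,0)$-bounded, since its likelihood ratio is bounded pointwise.

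**Lemma 3.** Suppose a learner computes its actions from its components' records and independent coins. Suppose that, with these fixed, the data determine all input streams, and changing $z_t$ replaces the streams of the components in a set $J_t$ by neighboring ones and leaves the others unchanged. If component $j$ is $(\varepsilon_j,\delta_j)$-bounded, and $\sum_{j\in J_t}\varepsilon_j\le\varepsilon$ and $\sum_{j\in J_t}\delta_j\le\delta$ for all $t$, then the learner is $(\varepsilon,\delta)$-DP.

*Proof.* Fix the coins. By the chain rule, the joint density of the records is $\prod_jf_j(\omega_j;s_j)$. For each component, the rest of the system is an online generator of its pair of streams. By a union bound, the joint likelihood ratio exceeds $e^\varepsilon$ with probability at most $\delta$. ∎

## 3 Private algorithms for delayed adversaries

The goal of this section is the following theorem.

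**Theorem 4.** There is an $(\varepsilon,\delta)$-DP learner, depending only on $d,T,\varepsilon,\delta$, such that for every $D\in[T]$ and every adversary with delay $D$,
$$\mathbb E[\mathrm{Reg}_T]\le\widetilde O\big(\sqrt T+\Psi(D)\big).$$

We cut time into windows so short that the adversary cannot react inside one. A private sampler (Section 3.1) carries information from one window to the next. Inside each window we use an oblivious learner (Section 3.2). Finally, we combine all window lengths (Section 3.3).

To prepare for the last step, we add an expert $0$, called the *anchor*. Each construction will have very small regret to the anchor.

### 3.1 Sampling with permanent noise

The tree mechanism adds noise and later removes it. An adversary that has learned the noise can anticipate its removal. Our sampler never removes noise, so each noise vector is unpredictable at the only time it changes the state.

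Permanent noise accumulates, so we add it mainly at the ends of long blocks of steps. Until the end of its block, an input is hidden by the randomness of the samples themselves.

For $y\in\mathbb R^d$, put $y_0=0$, and let $P(y)$ be the distribution on $\{0,\dots,d\}$ with $P(y)_x\propto e^{-\eta y_x}$.

> **Algorithm 1: Anchored sampler**
>
> **Require:** rate $\eta$, number of steps $n$, pool size $m$, a noise schedule.
>
> 1. Set $y_x=\eta^{-1}\ln(dT)$ for all $x\in[d]$.
> 2. For $i=1,\dots,n$:
>    - Add to $y$ the noise scheduled before step $i$.
>    - Set $p_i=P(y)$. Output a *pool* of $m$ independent draws from $p_i$.
>    - Receive $L_i\in\mathbb R^{\{0,\dots,d\}}$. Add $L_i(x)-L_i(0)$ to each $y_x$.
>    - Add to $y$ the noise scheduled after step $i$.

Two streams are neighbors if they differ in one $L_i$, by at most $1$ in each entry. We measure the sampler by its *mix loss*

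$$u_i=-\frac1\eta\ln\sum_{x=0}^dp_i(x)e^{-\eta L_i(x)}.$$

**Proposition 5.** Let $c_0=1/420$ and $\eta\ge1/T$. Assume either

$$\text{(a)}\quad\eta\le\frac{c_0}{m\,\Gamma(n)}\qquad\text{or}\qquad\text{(b)}\quad\eta\le\frac{c_0}{\Delta(d)\sqrt n}.$$

Then there is a noise schedule for which Algorithm 1 is $(\varepsilon,\delta)$-bounded, with a record that includes the pools. For all adaptively chosen bounded inputs, it satisfies

$$\mathbb E\sum_iu_i\le\mathbb E\sum_iL_i(0)+1,\qquad\mathbb E\sum_iu_i\le\mathbb E\min_{x\in[d]}\sum_iL_i(x)+O\Big(\frac{\ln(dT)}\eta\Big).$$

The proof is in Appendix A. The fourth root in $\Gamma$ comes from the choice of the block length $\tau$. Hiding an input for $\tau$ steps costs about $\Delta(d)\sqrt{\tau/d}$, and the accumulated noise costs about $\Delta(d)\sqrt{n/\tau}$. These balance at $\tau=\sqrt{nd}$.

Pure DP needs another idea, because basic composition would replace $\sqrt\tau$ by $\tau$. We occasionally inject much larger noise inside a block. Any record on which the likelihood would be too sensitive to the input is then better explained by this noise.

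### 3.2 Restarting an oblivious learner

Fix a partition of $[T]$ into $n$ intervals, called *windows*. An adversary *respects* the partition if the losses in each window depend only on actions taken before that window. An adversary with delay $D$ respects every partition into windows of length at most $D$.

Let $\mathcal B$ be an $(\varepsilon/3)$-DP learner on $d+1$ experts, with expected regret at most $H$ on every fixed sequence of length $T$. Padding with zero losses gives the same bound on shorter sequences.

Mix losses telescope across windows, so it suffices to match $u_i$ in window $i$. We must match it almost exactly, since an error of $H$ or $1/\eta$ would be paid $n$ times. There are two cases.

- If some expert beats $u_i$ by more than $(\ln2)/\eta$, then this margin pays for the regret of $\mathcal B$.
- Otherwise, the distribution $p_i$ grows by at most a factor of two on every expert, so the pool represents it well. Running multiplicative weights on the pool at a *higher* rate gains a variance term, which pays for the sampling error.

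Set $m=\lceil128\ln T\rceil$, $\rho=4\ln(4T^2)$ and $\Lambda=1+\lceil\log_2T\rceil$. For a sufficiently large absolute constant $C$, set

$$\frac1\eta=C\max\Big\{\sqrt T,\ H,\ \frac{\ln^5T}\varepsilon,\ m\,\Gamma(n)\Big\}.\tag{2}$$

> **Algorithm 2: Windowed learner**
>
> If $\eta<1/T$, always play the anchor. Otherwise run Algorithm 1 under condition (a), with privacy parameters $(\varepsilon/3,\delta)$. In window $i$:
>
> 1. Obtain a pool $X_1,\dots,X_m$ and start a fresh copy of $\mathcal B$.
> 2. There are $m+1$ *candidates*. Candidate $r\in[m]$ proposes $X_r$ and has weight $\pi_r=1/m$. Candidate $*$ proposes the action of $\mathcal B$ and has weight $\pi_*=T^{-2}$. Let $c_t$ be the vector of their losses in round $t$.
> 3. For each completed dyadic interval of the window, record the sum of its vectors $c_t$ plus independent Laplace noise of scale $3(m+1)\Lambda/\varepsilon$ in each entry.
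> 4. In round $t$, add at most $\Lambda$ recorded sums to estimate the candidates' losses so far in the window. Add fresh noise vectors of the same law until there are exactly $\Lambda$ noise terms. Call the result $\widetilde C_t$.
> 5. Follow candidate $r$ with probability proportional to $\pi_re^{-\rho\eta\widetilde C_t(r)}$.
> 6. When the window ends, give the sampler the vector $L_i$ of the experts' total losses in the window.

**Lemma 6.** Let $\eta\ge1/T$, and suppose the adversary respects the partition. Condition on everything before the pool for window $I_i$ is drawn. The expected loss of Algorithm 2 in this window is at most
$$u_i+\frac{\rho\eta|I_i|}8+\frac3T.$$

Summing over the windows gives the reduction.

**Theorem 7.** Algorithm 2 is $(\varepsilon,\delta)$-DP. Against every adversary that respects the partition, its expected regret to the best expert in $[d]$ is
$$O(\ln(dT))\cdot\Big(\sqrt T+H+\frac{\ln^5T}\varepsilon+\Gamma(n)\ln T\Big),$$
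and its expected regret to the anchor is $O(\sqrt T\ln T)$.

Appendix B proves both statements.

### 3.3 Unknown delay

When $\varepsilon$ is very small, it is better to freeze the distribution between noisy updates. This is case (b) of Proposition 5.

**Proposition 8.** There is an $(\varepsilon,\delta)$-DP learner whose expected regret against every adaptive adversary is $O(\sqrt{T\Delta(d)}\ln(dT))$ to the best expert in $[d]$, and at most $1$ to the anchor.

We now stack these learners so that each one is the anchor of the next. The more robust learners go on the outside. Against a given adversary, some inner layers may have no guarantee. The first layer whose windows are short enough has small regret, and every later layer nearly preserves that regret.

> **Algorithm 3: Learner for all delays**
>
> Let $J=\lfloor\log_2T\rfloor$ and $S=J+2$. Run $S$ independent layers, each with privacy parameters $(\varepsilon/S,\delta/S)$. Layer $s\le J+1$ is Algorithm 2 with windows of length $2^{J+1-s}$ (the last may be shorter) and with $\mathcal B$ from Theorem 2. Layer $S$ is the learner of Proposition 8. In round $t$:
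>
> 1. Set $a^0_t=1$.
> 2. For $s=1,\dots,S$, obtain the output $o^s_t\in\{0,\dots,d\}$ of layer $s$. Set $a_t^s=a_t^{s-1}$ if $o^s_t=0$, and $a^s_t=o^s_t$ otherwise.
> 3. Play $a^S_t$ and observe $\ell_t$.
> 4. Give each layer $s$ the loss $\ell_t(x)$ for $x\in[d]$, and the loss $\ell_t(a^{s-1}_t)$ for its anchor.

Appendix B proves Proposition 8 and shows that Algorithm 3 satisfies Theorem 4.

## 4 Lower bounds

Knowing the delay would not improve Theorem 4 by more than logarithmic factors.

**Theorem 9.** For every $D\in[T]$ and every $(\varepsilon,\delta)$-DP learner, there is an adversary with delay $D$ such that
$$\mathbb E[\mathrm{Reg}_T]\ge\Omega\big(\sqrt T+\Psi(D)\big).$$

*Proof (sketch).* Let $k=T/D$ and $q=\min\{d,k\}$. Divide time into $N$ blocks. In each block the adversary draws a secret vector with about $q$ coordinates. It feeds the learner about $\Delta(q)$ samples of the secret, too few for a private algorithm to reveal much of it.

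From each sample, the adversary subtracts the posterior mean of the secret given the actions it has seen. The learner can therefore profit only from information that its older actions have not yet disclosed. The posterior mean is a martingale, so this profit is of order at most $\Delta(q)\sqrt{Nq/k}$ per block.

The undisclosed parts of the secrets add up like a random walk, and the best expert gains about $\Delta(q)\sqrt N$. This exceeds the learner's total profit when $N$ is at most about $\sqrt{k/q}$. A block must also have room for its samples, which requires $N\lesssim T/\Delta(q)$. These two constraints give the first two terms of $\Psi$. Appendix C has the full proof. ∎

## 5 Implications

Theorems 4 and 9 tell us how slowly an environment must react for privacy to be free. For $d\ge T$ we have $\Psi(D)=\min\{\Delta(T/D),T\}$, which gives the following.

**Corollary 10.** Let $T\le d\le\mathrm{poly}(T)$ and $\varepsilon\ge T^{-1/2}$. Up to logarithmic factors, the smallest delay at which regret $\widetilde O(\sqrt T)$ is attainable is $1/\varepsilon^2$ for $\delta=T^{-3}$, and $\sqrt T/\varepsilon$ for $\delta=0$.

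In the same range of $d$, with $\varepsilon$ constant, a polylogarithmic delay already allows regret $o(T)$ under pure DP. The linear lower bound of [AFKT23] thus depends on an almost immediate reaction.

The case $d=2$ of Theorem 9 also applies to two-armed bandits, since a bandit algorithm is an experts algorithm that ignores part of its input. It applies to online linear optimization on $[0,1]$ as well: round each point randomly to an endpoint, and include the rounding coins in the adversary's randomness. In both problems, delay $T/k$ forces regret $\Omega(\min\{k^{1/4}/\varepsilon,\sqrt{T/\varepsilon},T\})$.

We have not optimized the logarithmic factors in Theorem 4. We also leave open the case of delays that vary over time in a way unknown to the learner.

## A Proofs for Section 3.1

### A.1 The noise schedule

In case (a) with $n<d$, we use no noise, and the record consists of the pools.

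Otherwise, divide the steps into blocks of length $\tau$. In case (a), $\tau$ is the largest power of two not exceeding $\sqrt{nd}$. In case (b), $\tau=1$. Complete the last block with steps whose input is zero. The record consists of the pools and the state $y$ at the end of each block.

The number $N$ of blocks is at most $3\sqrt{n/d}$ in case (a), and equals $n$ in case (b). In both cases,

$$N\eta^2\Delta(d)^2\le3c_0^2.\tag{3}$$

Every noise vector has the form $W=V+\theta\mathbf 1$, where $V$ is symmetric and $\mathbb Ee^{\eta V_x}\le e^{\eta\theta}$. We call $\theta$ its *shift*. By symmetry,

$$\mathbb Ee^{-\eta W_x}\le1,\qquad\mathbb Ee^{\eta W_x}\le e^{2\eta\theta}.\tag{4}$$

**Gaussian schedule, for $\ln(1/\delta)<d$.** At the end of each block, add one noise vector with $V\sim\mathcal N(0,\sigma^2I)$, $\sigma=10\Delta(d)$ and $\theta=\eta\sigma^2/2$.

**Pure schedule, for $\ln(1/\delta)\ge d$.** Here $\Delta(d)=d/\varepsilon$. Let $b=210/\varepsilon$. For $0\le j\le\log_2\tau$, define

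$$b_j=2^{j/2}b,\qquad\theta_j=\min\{2\eta d^2b_j^2,\ 2db_j\},\qquad\nu_j(w)=\frac{\exp(-\|w-\theta_j\mathbf 1\|_\infty/b_j)}{d!\,(2b_j)^d}.$$

At the end of each block, add a draw from $\nu_0$. In addition, for each $j\ge1$, consider the $2^j$ dyadic intervals of length $\tau2^{-j}$ in the block, and say that they have *level* $j$. Each is independently *active* with probability $8^{-j}$. For an active interval, add one draw from $\nu_j$ before its first step and an independent draw after its last step.

We check that these shifts are large enough. In case (a), the bounds on $\eta$ and $\tau$ give

$$m\eta^2\tau db^2\le(210c_0)^2=1/4.\tag{5}$$

Hence $s=\eta b_j\le1/2$, and this also holds in case (b), where $j=0$. Under $\nu_j$, the norm $\|V\|_\infty$ has the Gamma distribution with shape $d$ and scale $b_j$. Therefore

$$\mathbb Ee^{\eta V_x}\le\mathbb E\cosh(\eta\|V\|_\infty)=(1-s^2)^{-d/2}\cosh(d\operatorname{artanh}s)\le e^{2d^2s^2}.$$

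Also $\mathbb Ee^{\eta V_x}\le(1-s)^{-d}\le e^{2ds}$. Together these give $\mathbb Ee^{\eta V_x}\le e^{\eta\theta_j}$.

The expected sum of the shifts in a block of the pure schedule is at most
$$2\eta d^2b^2\Big(1+\sum_{j\ge1}2\cdot2^j\cdot8^{-j}\cdot2^j\Big)=6\eta d^2b^2.$$
So both schedules have expected total shift $O(N\eta\Delta(d)^2)$, which is $O(1/\eta)$ by (3).

### A.2 Proof of Proposition 5: mix loss

Let $\Phi(y)=\eta^{-1}\ln(1+\sum_{x\in[d]}e^{-\eta y_x})$. Initially $\Phi\le1/(\eta T)\le1$. Processing $L_i$ decreases $\Phi$ by exactly $u_i-L_i(0)$.

Condition on the set of active intervals. Each noise vector is then independent of the state to which it is added. By (4) and Jensen's inequality, adding it does not increase $\Phi$ in expectation. Hence the final state $y^{\mathrm{fin}}$ satisfies

$$\mathbb E\sum_i(u_i-L_i(0))\le1-\mathbb E\Phi(y^{\mathrm{fin}}).$$

The first bound follows from $\Phi\ge0$. For the second, let $W^{\mathrm{tot}}$ be the sum of all noise vectors. Then

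$$-\Phi(y^{\mathrm{fin}})\le\min_{x\in[d]}y^{\mathrm{fin}}_x\le\frac{\ln(dT)}\eta+\min_{x\in[d]}\sum_i(L_i(x)-L_i(0))+\max_xW_x^{\mathrm{tot}}.$$

By (4), the conditional expectation of the last term is at most $\eta^{-1}\ln d$ plus twice the total shift. The expected total shift is $O(1/\eta)$, which proves the second bound.

### A.3 Proof of Proposition 5: privacy with no noise or Gaussian noise

Changing one input moves the subsequent state by a vector $v$ with $\|v\|_\infty\le2$. The log-likelihood ratio of one draw from $P(y)$, against $P(y+v)$, lies in an interval of length $4\eta$ that contains zero. By Hoeffding's lemma its mean is at most $2\eta^2$.

The sum over $r$ draws is therefore always at most $4\eta r$. By Azuma's inequality, it is at most $2\eta^2r+\eta\sqrt{8r\ln(2/\delta)}$ except with probability $\delta/2$. So it is at most $\varepsilon/2$, except with probability $\delta/2$, whenever

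$$\eta\sqrt{r\min\{r,\ln(1/\delta)\}}\le c_0\varepsilon.\tag{6}$$

With no noise, $r\le mn$ and $\Gamma(n)=\Delta(n)$, so (a) implies (6).

With Gaussian noise, the record includes the state at the end of each block. Only the block containing the changed input contributes to the likelihood ratio. In case (a), at most $m\tau\le m\sqrt{nd}$ draws are affected, and (6) holds. In case (b), no draw is affected.

The state at the end of that block contributes a log-likelihood ratio with law $\mathcal N(\mu,2\mu)$, where $\mu\le2d/\sigma^2=\varepsilon^2/(50\ln(1/\delta))$. Except with probability $\delta/2$, this is at most $\mu+2\sqrt{\mu\ln(2/\delta)}\le\varepsilon/2$.

### A.4 Proof of Proposition 5: privacy of the pure schedule

Again only one block matters. Number its steps $1,\dots,\tau$. Fix its incoming state, its pools and its outgoing state $y^{\mathrm{out}}$.

For $1\le i\le\tau+1$, let $w_i\in\mathbb R^d$ be the incoming state plus the input increments of the steps before $i$. Let $\zeta_i$ be the total noise added by the block's active intervals before the pool of step $i$ is drawn, and let $\zeta_{\tau+1}$ include all of this noise. The density of the block's record is $M(w)=\mathbb E F_0(w+\zeta)$, where

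$$F_0(w)=\nu_0(y^{\mathrm{out}}-w_{\tau+1})\prod_{i=1}^\tau\ \prod_{x\text{ in pool }i}P(w_i)_x.$$

The function $\ln M$ is $(1/b)$-Lipschitz in $w_{\tau+1}$ for the $\ell_\infty$ norm. It is differentiable in $w_1,\dots,w_\tau$, because $\ln P(\cdot)_x$ has bounded gradient. Write $\nabla_I=\sum_{i\in I}\nabla_{w_i}$.

**Lemma 11.** In case (a), for every $w$ and every dyadic interval $I$ of level $j\ge1$,
$$\|\nabla_I\ln M(w)\|_1\le\frac{22+6j}{b_j}.$$

Changing the input of step $i_0$ adds the same vector $v$, with $\|v\|_\infty\le2$, to $w_{i_0+1},\dots,w_{\tau+1}$. The set $\{i_0+1,\dots,\tau\}$ is a disjoint union of dyadic intervals of distinct levels $j\ge1$, and is empty in case (b). Given the lemma, $\ln M$ changes by at most

$$\frac2b\Big(1+\sum_{j\ge1}(22+6j)2^{-j/2}\Big)<\frac{210}b=\varepsilon.$$

This holds for every record, so the sampler is $(\varepsilon,0)$-bounded.

*Proof of Lemma 11.* Write $M=(1-8^{-j})F+8^{-j}G$, where $F$ and $G$ are the densities conditional on $I$ being inactive and active. Let $I^+$ be the set of indices after $I$, including $\tau+1$. Let $v[I]$ denote the path equal to $v$ on $I$ and zero elsewhere. For independent $U,U'\sim\nu_j$,

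$$G(w)=\mathbb E\,F\big(w+U[I]+(U+U')[I^+]\big).$$

*Step 1: $G$ is insensitive.* Adding $v[I]$ to $w$ has the same effect as replacing $(U,U')$ by $(U+v,U'-v)$. Since $\ln\nu_j$ is $(1/b_j)$-Lipschitz,

$$\|\nabla_IG\|_1\le2G/b_j.\tag{7}$$

*Step 2: a lower bound on shifts of $F$.* The second derivative of $\ln P(y)_x$ in direction $v$ is $-\eta^2$ times a variance, and is at least $-\eta^2\|v\|_\infty^2$. Hence, for every path $h$, the inequality

$$\ln\frac{F(w+h)}{F(w)}\ge\sum_{i\le\tau}\langle\nabla_{w_i}\ln F(w),h_i\rangle-\frac{m\eta^2}2\sum_{i\le\tau}\|h_i\|_\infty^2-\frac{\|h_{\tau+1}\|_\infty}b\tag{8}$$

holds with $F_0$ in place of $F$. It passes to the mixture $F$ as follows. Reweight the conditional law of $\zeta$ by $F_0(w+\zeta)/F(w)$. Under the new law, $F(w+h)/F(w)$ is the mean of $F_0(w+\zeta+h)/F_0(w+\zeta)$, and $\nabla_{w_i}\ln F(w)$ is the mean of $\nabla_{w_i}\ln F_0(w+\zeta)$. Jensen's inequality now gives (8).

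*Step 3: if $F$ is sensitive, then $G$ is much larger.* Let $g=\nabla_I\ln F(w)$ and $A=b_j\|g\|_1$. Choose signs $s_x\in\{\pm1\}$ with $s_xg_x=|g_x|$. Restrict $(U,U+U')$ to the box

$$0\le s_xU_x\le db_j\ \text{ for all }x,\qquad\|U+U'\|_\infty\le db.$$

The box has volume $(db_j)^d(2db)^d$. On it, $\|U-\theta_j\mathbf 1\|_\infty\le3db_j$ and $\|U'-\theta_j\mathbf 1\|_\infty\le4db_j$. As $d!\le d^d$, the joint density there is at least $e^{-7d}(2db_j)^{-2d}$.

Apply (8) with $h=U[I]+(U+U')[I^+]$. Since $|I|b_j^2=\tau b^2$, the two subtracted terms total at most $m\eta^2\tau d^2b^2+d$, which is at most $2d$ by (5). The average of the linear term over the box is $dA/2$. Jensen's inequality for the uniform distribution on the box gives

$$\frac{G(w)}{F(w)}\ge e^{-7d}\,2^{-d(1+j/2)}\,e^{dA/2-2d}.$$

With $A_0=20+6j$, it follows that $8^{-j}G/F\ge e^{d(A-A_0)/2}$.

*Step 4: conclusion.* If $A\le A_0$, then $A(1-8^{-j})F/M\le A_0$. If $A>A_0$, Step 3 bounds the same quantity by $Ae^{-(A-A_0)/2}\le A_0$. Combining this with (7) gives $\|\nabla_IM\|_1\le(A_0+2)M/b_j$. ∎

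## B Proofs for Sections 3.2 and 3.3

### B.1 Proof of Lemma 6

Under the conditioning, the losses of the window and the distribution $p=p_i$ are fixed. Write $L=L_i$ and $u=u_i\ge0$. Let $K(r)$ be the total loss of candidate $r$ in the window.

The error in $\widetilde C_t$ has the same law for all $t$, and is independent of the pool and of $\mathcal B$. As in [AS17], the expected loss is unchanged if we replace all these errors by one vector $\zeta$ with that law. Let $\alpha_r\propto\pi_re^{-\rho\eta\zeta_r}$ be a probability vector. By (1), the expected loss is at most $\mathbb EQ+\rho\eta|I_i|/8$, where

$$Q=-\frac1{\rho\eta}\ln\sum_r\alpha_re^{-\rho\eta K(r)}\le T.$$

It remains to show that $\mathbb EQ\le u+3/T$.

With probability at least $1-T^{-2}$, we have $\|\zeta\|_\infty=O(\ln^4T/\varepsilon)$, and then $\rho\eta\|\zeta\|_\infty\le1/4$ by (2). The other values of $\zeta$ contribute at most $1/T$ to $\mathbb E[Q-u]$. Fix a $\zeta$ with $\rho\eta\|\zeta\|_\infty\le1/4$. Then

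$$\alpha_*\ge\frac1{4T^2},\qquad\frac{\alpha_*}{1-\alpha_*}\le\frac2{T^2},\qquad\beta_r:=\frac{\alpha_r}{1-\alpha_*}\le\frac2m\quad(r\in[m]).$$

Let $w_x=e^{\eta(u-L(x))}$. By the definition of $u$, we have $\mathbb E_{x\sim p}w_x=1$.

**Case 1: some $w_x$ exceeds $2$.** Then $\min_xL(x)<u-(\ln2)/\eta$. Keep only candidate $*$ in the sum defining $Q$. Since $H\le1/(4\eta)$,

$$\mathbb EQ\le\min_xL(x)+H+\frac{\ln(4T^2)}{\rho\eta}\le\min_xL(x)+\frac1{2\eta}\le u.$$

**Case 2: every $w_x$ is at most $2$.** Let $Y=\sum_{r\in[m]}\beta_rw_{X_r}^2$. Drop candidate $*$ from the sum. Since $\rho\ge2$, monotonicity of power means gives

$$Q\le u-\frac{\ln(1-\alpha_*)}{\rho\eta}-\frac1{\rho\eta}\ln\sum_{r\in[m]}\beta_rw_{X_r}^\rho\le u+\frac1T-\frac{\ln Y}{2\eta}.\tag{9}$$

Here we also used $\eta\ge1/T$.

Let $V=\operatorname{Var}_p(w)$, so that $V\le1$ and $\mathbb EY=1+V$. Since $w\le2$,
$$\operatorname{Var}_p(w^2)\le\mathbb E_p[(w-1)^2(w+1)^2]\le9V.$$
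Thus $Z=Y/(1+V)-1$ has mean zero and $\mathbb EZ^2\le18V/m$.

Let $E$ be the event $Z\ge-1/2$. The terms of $Y$ are independent and lie in $[0,4\beta_r]$, so Hoeffding's inequality gives $\Pr[E^c]\le e^{-m/64}\le T^{-2}$. On $E$ we have $\ln(1+Z)\ge Z-Z^2$. Moreover, $\mathbb E[Z1_E]=-\mathbb E[Z1_{E^c}]\ge0$. Therefore

$$\mathbb E[1_E\ln Y]\ge\Pr[E]\ln(1+V)-\mathbb EZ^2\ge\frac V4-\frac{18V}m\ge0,$$

because $m\ge72$. Using (9) on $E$ and $Q\le T$ on $E^c$ gives $\mathbb EQ\le u+2/T$. ∎

### B.2 Proof of Theorem 7

If $\eta<1/T$, all claims are trivial, so assume $\eta\ge1/T$.

With the records and coins fixed, changing one data point affects three components:

- the sampler, which is $(\varepsilon/3,\delta)$-bounded by Proposition 5 and (2);
- one copy of $\mathcal B$, which is $(\varepsilon/3,0)$-bounded;
- the dyadic sums of one window, which are $(\varepsilon/3,0)$-bounded because their total $\ell_1$ sensitivity is at most $(m+1)\Lambda$.

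Lemma 3 gives privacy.

By Lemma 6, the expected total loss is at most $\mathbb E\sum_iu_i+\rho\eta T/8+3$. By (2), $\rho\eta T=O(\sqrt T\ln T)$. The two regret bounds now follow from the two bounds of Proposition 5. ∎

### B.3 Proof of Proposition 8

Use $n=\lceil T/B\rceil$ windows of length at most $B=\lceil\Delta(d)\rceil$, and set $\eta=c_0/(\Delta(d)\sqrt n)$. If $\eta<1/T$, then $T=O(\sqrt{T\Delta(d)})$, and it suffices to always play the anchor. Otherwise $1/\eta=O(\sqrt{T\Delta(d)})$.

Run Algorithm 1 under condition (b) with $m=B$, and play the members of each pool in order. Let $L_i$ be the total loss vector of window $i$. Give the sampler this vector with $\eta B^2$ added to every entry except the anchor's. Privacy follows from Proposition 5 and Lemma 3.

Given $p_i$, each draw is independent of the loss function of its round. So the expected loss in window $i$ is $\mathbb E\langle p_i,L_i\rangle$.

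Put $v_x=L_i(x)-L_i(0)$. Since $|\eta v_x|\le\eta B\le1/2$, we have $e^{-\eta v_x-\eta^2B^2}\le1-\eta v_x$. The mix loss of the modified input therefore satisfies

$$u_i\ge L_i(0)-\frac1\eta\ln(1-\eta\langle p_i,v\rangle)\ge\langle p_i,L_i\rangle.$$

Proposition 5 gives regret at most $1$ to the anchor. The regret to the best expert is at most $O(\ln(dT)/\eta)+n\eta B^2=O(\sqrt{T\Delta(d)}\ln(dT))$. ∎

### B.4 Proof of Theorem 4

**Privacy.** The records and coins of all layers determine every $a^s_t$. With these fixed, changing $z_t$ changes each layer's losses only in round $t$. Lemma 3, applied to all components together, gives $(\varepsilon,\delta)$-DP.

**Regret.** Dividing the privacy parameters by $S$ multiplies $\Delta$ and $\Gamma$ by $O(\ln T)$. Let the adversary have delay $D$.

Fix a layer $s$ and the randomness of all other layers. We claim that layer $s$ then faces an adversary with delay $D$. The action $x_t$ is a function of $o^s_{1:t}$ and $\ell_{1:t-1}$, and $\ell_t$ is a function of $x_{1:t-D}$. By induction, $\ell_t$ is a function of $o^s_{1:t-D}$. The anchor's action $a^{s-1}_t$ is a function of $\ell_{1:t-1}$, so the anchor's loss is also a function of $o^s_{1:t-D}$. This proves the claim.

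Choose the layer $s$ whose window length is the largest power of two not exceeding $D$. It has $n\le3T/D$ windows, so $\Gamma(n)=O(\Gamma(T/D))$. Since $\Gamma\ge1/\varepsilon$, Theorems 2 and 7 show that the sequence $a^s_{1:T}$ has expected regret $\widetilde O(\sqrt T+\Gamma(T/D))$.

Every later layer either has shorter windows or is layer $S$. So its guarantee relative to the anchor applies, and it adds $O(\sqrt T\ln T)$ to the expected loss. Hence the played sequence has expected regret $\widetilde O(\sqrt T+\Gamma(T/D))$.

By Proposition 8 applied to layer $S$, the played sequence also has expected regret $\widetilde O(\sqrt{T\Delta(d)})$. Finally, regret never exceeds $T$. ∎

## C Proofs for Section 4

The bound $\Omega(\sqrt T)$ holds without privacy against an oblivious adversary [CBL06]. It remains to prove $\Omega(\Psi(D))$, and we may assume that $T$ exceeds any given absolute constant.

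Write $k=T/D$, $q=\min\{d,k\}$, $\kappa=\min\{q,\ln(1/\delta)\}\ge1$ and $\Delta=\Delta(q)=\sqrt{q\kappa}/\varepsilon$. We have

$$\Psi(D)=\min\{\Delta(k/q)^{1/4},\ \sqrt{T\Delta},\ T\}.\tag{10}$$

For $k\ge d$ this is the definition, and for $k<d$ both sides equal $\min\{\Delta,T\}$.

Let $\gamma\in(0,1/6]$ be an absolute constant to be chosen later, and let $c=\gamma^2/6000$. If $c\Delta<1$, then $\Psi(D)=O(\sqrt T)$ and we are done. Otherwise set

$$h=\lfloor\min\{c\Delta,T\}\rfloor,\qquad N=\big\lfloor\min\{\sqrt{k/q},\,T/h\}\big\rfloor,\qquad\tau=\lfloor T/N\rfloor,\qquad\lambda=h/\tau.$$

Then $h,N\ge1$, $\lambda\le1$ and $\tau\ge T/(2N)$. By (10), $h\sqrt N=\Omega(\Psi(D))$.

If $q\ge144/\gamma$, let $p=\lfloor q/2\rfloor$ and $r=\lceil6\varepsilon h/\kappa\rceil$. Otherwise let $p=r=1$.

### C.1 The adversary

Assign to the experts vectors $v_x\in\{\pm e_1,\dots,\pm e_p\}$, using every such vector at least once. The adversary chooses $g_t\in[-2,2]^p$ and sets $\ell_t(x)=\frac12-\frac14\langle g_t,v_x\rangle$. With $G=\sum_tg_t$,

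$$4\,\mathrm{Reg}_T=\|G\|_\infty-\sum_t\langle g_t,v_{x_t}\rangle.\tag{11}$$

There are $N$ blocks of length $\tau$, and $g_t=0$ afterwards. For a block $\{t_0+1,\dots,t_0+\tau\}$, the adversary makes the following fresh draws:

- a vector $\xi$, uniform in $[-1,1]^p$;
- rows $Z_1,\dots,Z_r\in\{\pm1\}^p$ whose entries, given $\xi$, are independent with $\mathbb E[Z_i\mid\xi]=\xi$;
- independently for each round $t$, an index $I_t$ that equals each $i\in[r]$ with probability $\lambda/r$, and equals $0$ otherwise.

The *secret* is $\bar Z=\frac1r\sum_iZ_i$. For $t_0\le t\le t_0+\tau$, let $\mathcal F_t$ be generated by $x_{1:t}$ and the adversary's draws for earlier blocks. Define

$$\mu_t=\mathbb E[\bar Z\mid\mathcal F_t],\qquad g_t=\begin{cases}Z_{I_t}-\mu_{t-D}&\text{if }I_t\ne0,\\0&\text{if }I_t=0.\end{cases}$$

We have $\mu_{t_0}=0$. We also set $\mu_t=0$ for $t<t_0$ and on histories of probability zero.

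The definition is recursive but not circular, because the joint law of $\bar Z$ and $x_{1:t}$ involves only $\mu_s$ with $s<t$. Once all draws are fixed, $g_t$ is a function of $x_{1:t-D}$. So this is a mixture of adversaries with delay $D$.

### C.2 The actions reveal little of the secret

**Lemma 12.** In each block, $\mu=\mu_{t_0+\tau}$ satisfies $\mathbb E\|\mu\|_2^2\le\gamma p$.

*Proof.* Fix the draws of the earlier blocks. Each $\mu_t$ is then a fixed function of $x_{1:t}$, and we regard these functions as part of the map $\ell$ in Definition 1. The data point of round $t$ is $Z_{I_t}$, or a null symbol if $I_t=0$. Losses after the block play no role.

*Case $q<144/\gamma$.* Here $\bar Z=Z_1$ is a uniform sign. So $\mathbb E|\mu|$ is the total variation distance between the laws of $x_{1:t_0+\tau}$ given $Z_1=1$ and given $Z_1=-1$. Flipping the sign changes $h$ data points in expectation, and each change costs at most $e^\varepsilon-1+\delta$ in total variation. For large $T$,

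$$\mathbb E\mu^2\le\mathbb E|\mu|\le h(2\varepsilon+\delta)\le2cq+T^{-2}\le\gamma.$$

*Case $q\ge144/\gamma$.* Let $A_i=\langle\mu/\|\mu\|_2,\,Z_i-\xi\rangle$, with $A_i=0$ if $\mu=0$. The actions depend on $\xi$ only through the rows, and the uniform prior gives $\mathbb E[\xi\mid Z_{1:r}]=\frac r{r+2}\bar Z$. Since $\mathbb E\langle\mu,\bar Z\rangle=\mathbb E\|\mu\|_2^2$,

$$\frac2{r+2}\,\mathbb E\|\mu\|_2^2=\mathbb E\langle\mu,\bar Z-\xi\rangle=\frac1r\sum_i\mathbb E\big[\|\mu\|_2A_i\big].$$

By Cauchy–Schwarz,

$$\mathbb E\|\mu\|_2^2\le(1+r/2)^2\max_i\mathbb E(A_i)_+^2.\tag{12}$$

Fix $i$, and let $K$ be the number of rounds of the block with $I_t=i$. Consider a second run in which the data points of these rounds are replaced by the all-ones vector. Its actions are independent of $Z_i$, given the adversary's other draws. By Hoeffding's inequality, in that run $A_i>s$ has conditional probability at most $e^{-s^2/2}$ for $s>0$.

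Apply group privacy with all draws fixed, and then average. As $K$ is binomial with mean $h/r$, in the original run

$$\Pr[A_i>s]\le\mathbb E[e^{K\varepsilon}]\,(e^{-s^2/2}+T\delta)\le e^{2\varepsilon h/r}(e^{-s^2/2}+T\delta).$$

By the choice of $r$, we have $2\varepsilon h/r\le\kappa/3$. Thus $e^{2\varepsilon h/r}T\delta\le T\delta^{2/3}\le1/T$. Also $A_i^2\le4p\le2T$. Integrating the tail,

$$\mathbb E(A_i)_+^2\le\int_0^{2T}\Big(\min\{1,e^{2\varepsilon h/r-s/2}\}+\frac1T\Big)ds\le\frac{4\varepsilon h}r+4.$$

So (12) gives $\mathbb E\|\mu\|_2^2\le9(r\varepsilon h+r^2)$. Finally, $\varepsilon h\le c\sqrt{q\kappa}$ and $r\le1+6c\sqrt{q/\kappa}$. These imply $r\varepsilon h\le7cq$ and $r^2\le2+72cq$. Therefore

$$\mathbb E\|\mu\|_2^2\le18+711cq\le\gamma q/4\le\gamma p.\qquad∎$$

### C.3 Proof of Theorem 9

**The learner's gain.** Fix a block. The index $I_t$ is independent of the rows and of $\mathcal F_t$. Hence

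$$\mathbb E\langle g_t,v_{x_t}\rangle=\lambda\,\mathbb E\langle\bar Z-\mu_{t-D},v_{x_t}\rangle=\lambda\,\mathbb E\langle\mu_t-\mu_{t-D},v_{x_t}\rangle\le\lambda\,\mathbb E\|\mu_t-\mu_{t-D}\|_2.$$

The increments of the martingale $\mu_t$ are orthogonal, and each occurs in at most $D$ of the differences $\mu_t-\mu_{t-D}$. By Lemma 12, the sum of $\mathbb E\|\mu_t-\mu_{t-D}\|_2^2$ over the block is at most $D\gamma p$. Apply Cauchy–Schwarz and sum over the blocks:

$$\mathbb E\sum_{t=1}^T\langle g_t,v_{x_t}\rangle\le N\lambda\sqrt{\tau D\gamma p}\le h\sqrt N\sqrt{\frac{2\gamma N^2q}k}\le\sqrt{2\gamma}\,h\sqrt N.\tag{13}$$

**The best expert's gain.** Let $G_b$ be the sum of $g_t$ over block $b$. We have $\mathbb E[G_b\mid\mathcal F_{t_0}]=0$, and $\mathcal F_{t_0}$ determines the earlier block sums. So $G_1,\dots,G_N$ are martingale differences.

Since $\mathbb E\|\bar Z\|_2^2\ge\mathbb E\|\xi\|_2^2=p/3$, Lemma 12 gives

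$$\mathbb E\langle G_b,\bar Z\rangle=\lambda\sum_t\big(\mathbb E\|\bar Z\|_2^2-\mathbb E\|\mu_{t-D}\|_2^2\big)\ge\frac{hp}6.$$

As $\|\bar Z\|_2^2\le p$, it follows that $\mathbb E\|G_b\|_2^2\ge h^2p/36$. For an independent uniform coordinate $j\in[p]$, orthogonality then gives $\mathbb E\,G(j)^2\ge Nh^2/36$.

Each entry of $G_b$ is bounded in absolute value by twice a binomial variable with mean $h\ge1$. Its fourth moment is therefore $O(h^4)$. Burkholder's inequality states that real martingale differences $Y_b$ satisfy $\mathbb E(\sum_bY_b)^4\le C'\,\mathbb E(\sum_bY_b^2)^2$ for an absolute constant $C'$. It gives $\mathbb E\,G(j)^4=O(N^2h^4)$. By Hölder's inequality,

$$\mathbb E\|G\|_\infty\ge\mathbb E|G(j)|\ge\frac{(\mathbb E\,G(j)^2)^{3/2}}{(\mathbb E\,G(j)^4)^{1/2}}\ge c_1h\sqrt N,\tag{14}$$

where $c_1>0$ is an absolute constant that does not depend on $\gamma$.

**Conclusion.** Choose $\gamma=\min\{1/6,\ c_1^2/8\}$. By (11), (13) and (14),

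$$\mathbb E[\mathrm{Reg}_T]\ge\frac{c_1}8\,h\sqrt N=\Omega(\Psi(D)).$$

Some fixed value of the adversary's draws attains at least this expectation, and it defines an adversary with delay $D$. ∎
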